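\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}

\title{Halfway to the Edge: The Sharpness and Memory Span that\\ Solvable Task Streams Select in Wide Two-Layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a single task, gradient descent with step size $\eta$ often raises the sharpness of a network to the edge of stability $2/\eta$. We ask what sharpness is selected by a long \emph{stream} of tasks. We work in the solvable continual learning model of Graldi et al.\ (2025): an infinitely wide two-layer linear network with feature learning strength $\gamma_0$, trained on tasks with orthonormal samples and pairwise similarity $\rho<1$. Each task receives $n$ steps, and the labels are bounded and nondegenerate. For every $\gamma_0>0$ and all small $\eta$, we prove that there is a phase transition at $n(1-\rho)=1$. Below it, the sharpness stays bounded forever. Above it, the sharpness rises to $x_*/\eta+O(1)$ and stays there, where $x_*\le1$ depends only on $n$ and $\rho$. Orthogonal tasks give $x_*=1$, \emph{exactly half of the edge}, and $x_*\to2(1-\rho)/(2-\rho)$ as $n\to\infty$. At this equilibrium the network has a finite memory despite its infinite width: task-specific outputs decay exponentially, at an explicit rate of order $\gamma_0^2\eta^3$ per task, apart from a number of exceptional tasks that is negligible on that scale. For nonlinear activations, including ReLU and tanh, we determine the equilibrium on orthogonal tasks, under a centering condition and on the time scale of its formation. Finally, for linear networks with $P$ random inputs in a fresh $d$-dimensional subspace per task, we show in an iterated limit that the equilibrium reaches the edge exactly when $P/d\ge1/4$.
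\end{abstract}

\section{Introduction}

Graldi et al.\ \cite{graldi} showed that catastrophic forgetting in wide networks is governed by the degree of feature learning $\gamma_0$ and by the similarity of the tasks. They also measured the \emph{sharpness}, the top eigenvalue of the loss Hessian. It correlates with forgetting, and after a sequence of tasks it does not behave as single-task experiments would suggest \cite[App.~B.5]{graldi}. Their theory uses gradient flow, so it has no step size against which a sharpness could be measured.

For one task, the standard picture is that sharpness grows until it meets the stability threshold $2/\eta$ \cite{cohen,damian}. A stream of tasks keeps supplying new errors, so one might expect it to push the network to that threshold and hold it there. This leads to our question: \emph{what sharpness does a long stream of tasks select, and what does holding it cost in memory?}

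In the model of \cite{graldi} the answer is a different equilibrium, well inside the stable region. The readout norm acts as a feedback controller for the effective step size. On orthogonal tasks it grows when successive updates agree and shrinks when they oppose each other. It therefore stops at sharpness $1/\eta$, where a new task is fitted in essentially one step. Similarity between tasks lowers this value, and enough similarity removes the sharpening altogether. Once the norm has stopped growing, each new task can enter the readout only by rotating it, and this rotation erases the old tasks.

\subsection*{Contributions and Paper Structure}
All results concern two-layer networks at infinite width, with any fixed $\gamma_0>0$ and small $\eta$.
\begin{itemize}
\item In Section~\ref{sec:sharp} we prove the transition at $n(1-\rho)=1$ for the linear model and compute the equilibrium sharpness. The bounds are uniform in the number of tasks, and they hold for every bounded, nondegenerate label sequence.
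\item In Section~\ref{sec:memory} we derive the forgetting curve at this equilibrium. It is exponential, and the memory span is of order $\gamma_0^{-2}\eta^{-3}$ tasks.
\item In Section~\ref{sec:nonlinear} we treat orthogonal tasks with nonlinear activations. Under a centering condition we find the equilibrium for general inputs within a task, and for random inputs and linear activation we determine when it reaches the edge.
\end{itemize}
The proofs are in the appendices.

\section{Related Work}

\textbf{Theory of Continual Learning.} With fixed features, forgetting is determined by the overlap of task kernels, and it vanishes when that overlap is zero \cite{doan,evron}. Beyond fixed features, Shan et al.\ \cite{shan} analyze a Gibbs ensemble, Taheri et al.\ \cite{taheri} bound the forgetting of gradient descent on XOR clusters, and Schliserman et al.\ \cite{schliserman} study weakly regularized homogeneous networks. The closest work is \cite{graldi}, which extends the mean field equations of \cite{bordelon} to task sequences and introduces the data model used here. There, the model is treated for two tasks under gradient flow, perturbatively in $\gamma_0$, and the final forgetting is obtained in closed form at $\gamma_0=0$. We treat every $\gamma_0>0$, discrete steps and an unbounded number of tasks. Learning rate, curvature and forgetting were linked empirically in \cite{mirzadeh}. Memories that fade as new ones are stored go back to the palimpsest networks of \cite{nadal}, where the fading is built into the learning rule.

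\textbf{Sharpness Dynamics.} The edge of stability was documented in \cite{cohen}, explained in \cite{damian,litman}, and studied across widths in \cite{noci}. Minibatch noise on a fixed data set can hold the sharpness below $2/\eta$ \cite{agarwala,liao}. Our updates are full-batch, and the equilibrium of Theorem~\ref{thm:sharp} does not depend on the size of the labels or of their fluctuations. Within one task our linear recursion is that of \cite{lewkowycz,kalra}. Our proof uses the balance between layers, which gradient flow conserves \cite{du} and finite steps break \cite{kunin}. We know of no earlier determination of the sharpness selected by an unbounded task stream.

\textbf{Adaptive Step Sizes.} Raising the step size when successive updates agree is a classical design principle \cite{sutton,hansen}. Reptile \cite{nichol} exploits the second-order terms produced by several steps on one task, and networks trained sequentially have been observed to learn later tasks faster \cite{davidson}. We show that plain gradient descent implements a rule of this type, and we find its fixed point.

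\section{Methodology}

The network is $f(\mathbf x)=(\gamma_0N)^{-1}\sum_{i=1}^Nz_i\phi(\mathbf w_i\cdot\mathbf x)$, with standard Gaussian initial weights. Task $k$ has $P$ inputs and a label vector $y_k\in\R^P$. It is trained for $n$ full-batch steps on the loss $\frac12|y_k-f|^2$, with the $\mu$P learning rate $\eta\gamma_0^2N$. From now on we write $\gamma=\gamma_0$.

We take $N\to\infty$ first. A neuron is then described by its random readout weight $z$ and its preactivations $h_\mu$. One step is
\begin{equation}\label{eq:dmft}
\begin{gathered}
z\leftarrow z+\sum_\alpha v_\alpha\phi(h_\alpha),\qquad
h_\mu\leftarrow h_\mu+z\sum_\alpha K^x_{\mu\alpha}\phi'(h_\alpha)v_\alpha,\\
v_\alpha=\eta\gamma\,(y_{k,\alpha}-f_\alpha),\qquad f_\mu=\gamma^{-1}\E[z\phi(h_\mu)].
\end{gathered}
\end{equation}
The two updates are simultaneous, $\alpha$ runs over the current task, and $K^x$ is the Gram matrix of the inputs. Initially $z\sim\mathcal N(0,1)$ and $h\sim\mathcal N(0,K^x)$ are independent. This is the discrete-time form of \cite[Prop.~4.1]{graldi}, and all our statements are about \eqref{eq:dmft}.

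\subsection{The Task Stream}
As in \cite[App.~E.2]{graldi}, the \emph{$\rho$-model} has $\phi(h)=h$ and inputs
\[
\mathbf x_{\alpha,k}=\sqrt\rho\,\mathbf e_\alpha+\sqrt{1-\rho}\,\mathbf e_{\alpha,k},\qquad0\le\rho<1,
\]
where all the vectors $\mathbf e$ are orthonormal. The Gram matrix is thus $I$ within a task and $\rho I$ across tasks.

\begin{assumption}[Bounded, nondegenerate labels]\label{as}
There are constants $Y,c_0>0$ and $\ell\in\mathbb N$ such that, for every $k$, we have $|y_k|\le Y$ and
\[
|y_k|\ge c_0\quad\text{if }\rho=0,\qquad
\sum_{j=k}^{k+\ell-1}(y_{j+1}-y_j)(y_{j+1}-y_j)^\top\succeq c_0I\quad\text{if }\rho>0.
\]
\end{assumption}
For example, the labels may cycle through $P+1$ nonzero, affinely independent vectors. We require variation when $\rho>0$ because the shared weights could otherwise fit all tasks at once.

\subsection{Metrics}
The \emph{sharpness} $\lambda_k$ is the top eigenvalue of the neural tangent kernel of task $k$,
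\[
K_{\alpha\beta}=\E[\phi(h_\alpha)\phi(h_\beta)]+K^x_{\alpha\beta}\,\E[z^2\phi'(h_\alpha)\phi'(h_\beta)],
\]
at any step of that task. This is the Gauss--Newton part of the effective sharpness of \cite{graldi}, and its stability threshold is $2/\eta$. In the $\rho$-model the rest of the Hessian has norm $\gamma|y_k-f|$, which we show to be bounded. Theorem~\ref{thm:sharp} therefore also holds for the full Hessian.

We write $f_{k,j}\in\R^P$ for the outputs on task $j$ after task $k$ has been trained. In the $\rho$-model all unseen tasks have the same outputs at that time, which we call $b_k$. The initial residual of task $k$ is $\Delta_k=y_k-b_{k-1}$.

\section{Task Similarity Sets the Sharpness}\label{sec:sharp}

Define
\begin{equation}\label{eq:F}
s(r)=\sum_{t=0}^{n-1}r^t,\qquad F_\rho(x)=(1-\rho)\,s(1-x)^2-s\big((1-x)^2\big).
\end{equation}
If $n(1-\rho)>1$, then $F_\rho$ has a unique zero $x_*\in(0,2)$, and $x_*\le1$ (Lemma~\ref{lem:F}). Equivalently, $r_*=1-x_*$ solves
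\[
\frac{1+r_*}{1-r_*}\cdot\frac{1-r_*^n}{1+r_*^n}=\frac1{1-\rho}.
\]

\begin{theorem}[Sharpness transition]\label{thm:sharp}
Consider the $\rho$-model under Assumption~\ref{as}, with any $\gamma>0$. There are constants $C$ and $\bar\eta>0$, depending only on $n,P,\rho,\gamma,Y,c_0,\ell$, such that the following holds for $0<\eta\le\bar\eta$.
\begin{enumerate}
\item[(i)] If $n(1-\rho)>1$, then
\[
\Big|\lambda_k-\frac{x_*}\eta\Big|\le C\qquad\text{for all }k\ge C\eta^{-2}\log(1/\eta).
\]
For these $k$, the feature kernel between two unseen tasks, initially $\rho I$, has norm at most $C\eta$.
\item[(ii)] If $n(1-\rho)<1$, then $\lambda_k\le C$ for all $k$.
\end{enumerate}
Moreover, $x_*=1$ for $\rho=0$ and every $n\ge2$. For fixed $\rho$, we have $x_*\to\dfrac{2(1-\rho)}{2-\rho}$ as $n\to\infty$.
\end{theorem}

\textbf{Remarks.} The mechanism is a comparison between the net displacement of a task and the lengths of its steps. Let $G=\E z^2$, and let $v_0,\dots,v_{n-1}$ be the vectors $v$ used in one task. When $G$ is large, and up to a bounded correction that does not accumulate, the task multiplies $G$ by approximately
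\[
1+(1-\rho)\Big|\sum_tv_t\Big|^2-\sum_t|v_t|^2.
\]
Only the fraction $1-\rho$ of the squared displacement counts, because the shared prediction stays bounded and its displacements cancel over time. Since $v_t\approx(1-\eta G)^tv_0$, the factor is about $1+|v_0|^2F_\rho(\eta G)$. The transition occurs where $F_\rho(0)=n(n(1-\rho)-1)$ changes sign.

Neither the threshold nor $x_*$ depends on $\gamma$, although in the lazy limit $\gamma=0$ the sharpness is constant. In this model, the presence of feature learning creates the equilibrium, while its strength sets the speed at which the equilibrium is approached.

\section{Infinite Width, Finite Memory}\label{sec:memory}

The difference $f_{k,j}-b_k$ is what distinguishes task $j$ from a task that was never seen. In the lazy limit it stays constant once task $j$ is over, because later updates affect both terms equally. At the equilibrium of Theorem~\ref{thm:sharp} it decays.

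\begin{theorem}[Forgetting curve]\label{thm:memory}
In the setting of Theorem~\ref{thm:sharp}(i), let $\kappa=(1-\rho)(1-r_*^n)^2/(2x_*^3)$. For every $k$, all but at most $C\eta^{-2}\log(1/\eta)$ of the tasks $j\le k$ satisfy
\[
\Big|f_{k,j}-b_k-(1-\rho)(1-r_*^n)\exp\Big(-\kappa\gamma^2\eta^3\sum_{i=j}^k|\Delta_i|^2\Big)\Delta_j\Big|\le C\sqrt\eta.
\]
The average of $|\Delta_i|^2$ over any $\ell+1$ consecutive tasks lies between $1/C$ and $C$.
\end{theorem}

\textbf{Remarks.} For orthogonal tasks with $|y_i|=1$, the law reads
\[
f_{k,j}=e^{-\gamma^2\eta^3(k-j)/2}\,y_j+O(\sqrt\eta).
\]
The network remembers about $2/(\gamma^2\eta^3)$ tasks, and the number of exceptions is negligible on this scale. Halving $\gamma$ multiplies the span by four, and halving $\eta$ multiplies it by eight. Neither change affects plasticity at equilibrium to leading order, since each step multiplies the residual by $r_*+O(\eta)$. The cost is a longer initial transient. The leading term keeps the direction of $\Delta_j$, so this is a statement about squared loss and not about the signs of the outputs.

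\section{Nonlinear Networks and the Return of the Edge}\label{sec:nonlinear}

We now let the inputs of different tasks be orthogonal. All tasks share a Gram matrix $K^x\in\R^{P\times P}$ with unit diagonal, and a label vector $y$. This is an idealization of a fully permuted benchmark. Let $\chi\sim\mathcal N(0,K^x)$ and
\[
\Psi_{\alpha\beta}=K^x_{\alpha\beta}\,\E[\phi'(\chi_\alpha)\phi'(\chi_\beta)].
\]
Let $\psi_1\ge\dots\ge\psi_P\ge0$ be the eigenvalues of $\Psi$, and let $\hat y_i$ be the coordinates of $y$ in an orthonormal eigenbasis. With $F_0$ as in \eqref{eq:F}, put
\[
F_\Psi(x)=\sum_i\psi_i\,\hat y_i^2\,F_0(x\psi_i).
\]
For $n\ge2$, $F_0(x)$ has the sign of $1-x$ (Lemma~\ref{lem:F}). If $\Psi y\ne0$, then $F_\Psi$ therefore has a smallest positive zero $x_\Psi$, and $x_\Psi\psi_1\ge1$.

\begin{theorem}[Nonlinear activations]\label{thm:nonlinear}
Let $\phi$ be an antiderivative of a function $\phi'$ of bounded variation on $\R$. Let $n\ge2$, $\gamma>0$, $\Psi y\neq0$ and $F_\Psi'(x_\Psi)<0$. Assume one of the following centering conditions:
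\[
\text{(a) }\ \E\phi(\chi_1)=0,\qquad\qquad\text{(b) }\ K^x=I\ \text{ and }\ \textstyle\sum_\alpha y_\alpha=0.
\]
Then there is $L_0$ such that, for every fixed $L>L_0$, as $\eta\to0$,
\[
\eta\lambda_k=x_\Psi\psi_1+O(\eta^{1/3})\qquad\text{uniformly for }L_0\le\frac{k\eta^2}{\log(1/\eta)}\le L.
\]
If $K^x=I$, the condition on $F_\Psi'$ holds automatically, and $x_\Psi\psi_1=1$.
\end{theorem}

Condition (a) covers tanh and the identity with general inputs. Condition (b) covers ReLU with orthonormal samples and balanced labels, where the sharpness is again half of the edge. A spread in the spectrum of $\Psi$ moves the top eigenvalue upward, as the next result quantifies.

\begin{proposition}[Long tasks]\label{prop:mp}
Let $\Psi\succ0$ and $\hat y_1\ne0$. For all large $n$ we have $F_\Psi'(x_\Psi)<0$. As $n\to\infty$, $x_\Psi$ converges to the unique $x_\infty\in(0,2/\psi_1)$ for which $K_\infty=x_\infty\Psi/\eta$ satisfies
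\begin{equation}\label{eq:balance}
y^\top K_\infty^{-1}y=y^\top\Big(\frac2\eta I-K_\infty\Big)^{-1}y.
\end{equation}
Suppose further that $\phi(h)=h$, that $K^x$ is the Gram matrix of $P$ independent uniform unit vectors in $\R^d$, and that $y\sim\mathcal N(0,I)$ is independent of them. If $P,d\to\infty$ with $P/d\to\alpha\in(0,1)$, then in probability
\[
x_\infty\psi_1\longrightarrow
\begin{cases}\dfrac{1-2\alpha}{(1-\sqrt\alpha)^2}<2,&\alpha<1/4,\\[2mm]2,&\alpha\ge1/4.\end{cases}
\]
\end{proposition}

\textbf{Remarks.} Equation~\eqref{eq:balance} is symmetric under $K_\infty\mapsto(2/\eta)I-K_\infty$. The stream balances the whole spectrum between the two ends of the stable interval, and half of the edge is the case of a single eigenvalue. In the last statement the limits are taken in the order $N\to\infty$, $\eta\to0$, $n\to\infty$, $P\to\infty$.

\section{Conclusions}
In the $\rho$-model, a stream of tasks has its own equilibrium sharpness. It is determined by the similarity and duration of the tasks, and holding it gives an infinitely wide network a finite memory. Several cases remain open. We do not treat the critical case $n(1-\rho)=1$, finite width or greater depth, and our input dimension grows with the number of tasks. For nonlinear activations we prove the sharpness law only on the window of Theorem~\ref{thm:nonlinear}, and we prove no forgetting curve. We report no experiments. The value $1/\eta$ and the cubic dependence of the forgetting rate on $\eta$ could both be tested on long permuted benchmarks.

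\appendix

\section{The $\rho$-Model (Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:memory})}

Put $\theta=1-\rho$. The argument uses a large constant $M$, which is chosen before $\eta$. Positive constants $c,C,C_i$ depend only on the parameters listed in Theorem~\ref{thm:sharp}, and \emph{not on $M$}. Constants in $O(\cdot)$ may also depend on $M$. No constant depends on $\eta$ or on the task index.

\subsection{The Drift Function}

\begin{lemma}\label{lem:F}
If $n\theta<1$, then $F_\rho\le n\theta-1<0$. If $n\theta>1$, then $F_\rho$ has a unique zero $x_*$ in $(0,2)$, it satisfies $x_*\le1$, and $F_\rho(x)=(x_*-x)g(x)$ with $c\le g\le C$ on $[0,3/2]$. For $n\ge2$ and all real $x$, $F_0(x)$ has the sign of $1-x$. For fixed $\rho$, $x_*\to2\theta/(1+\theta)$ as $n\to\infty$.
\end{lemma}

\begin{proof}
The first claim follows from $s(r)^2\le n\,s(r^2)$ and $s(r^2)\ge1$. For $n\ge2$,
\[
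s(r)^2-s(r^2)=2r\,\frac{(1-r^n)(1-r^{n-1})}{(1-r)(1-r^2)}.
\]
One of $n,n-1$ is even and the other is odd, so the fraction is a polynomial that is positive on $\R$. This gives the sign of $F_0$.

The ratio $q(r)=s(r)^2/s(r^2)$ therefore satisfies $q<1$ for $r<0$. Also $q(0)=1$, $q'(0)=2$ and $q(1)=n$. For $r=e^{-2t}$ with $t>0$ we have $q=\tanh(nt)/\tanh t$, whose logarithmic derivative in $t$ is $2n/\sinh(2nt)-2/\sinh(2t)<0$. Hence $q=1/\theta$ has exactly one root in $(-1,1]$. It is simple and lies in $[0,1)$. Finally, $q(r)\to(1+r)/(1-r)$ on $[0,1)$ as $n\to\infty$, and monotonicity gives the limit of the root.
\end{proof}

\subsection{Fields and Dynamics over One Task}

We regard random variables as vectors in $L^2$, and write $*$ for adjoints. The first-layer weights along $(\mathbf e_\alpha)_\alpha$ and $(\mathbf e_{\alpha,k})_\alpha$ define linear maps $U,V_k:\R^P\to L^2$. At initialization, $z$ and all their columns are orthonormal. The map $V_k$ changes only during task $k$. At the start of that task it is thus an isometry whose range is orthogonal to $z$ and to the range of $U$. If $\rho=0$, then $U$ plays no role and we set $U=0$.

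Fix a task and drop its index. At its start, put
\[
G=|z|^2,\quad H=U^*U,\quad B=U^*z,\quad h=\sqrt\rho\,U+\sqrt\theta\,V.
\]
Then $b=\sqrt\rho B/\gamma$ and $\Delta=y-b$. Put also
\[
x=\eta G,\quad r=1-x,\quad s=s(r),\quad\beta=\rho xs=\rho(1-r^n),\quad\nu=\eta\gamma|\Delta|.
\]
A prime denotes a value at the end of the task, and $\delta$ denotes the increment over the task. We call a state \emph{admissible} if
\[
x\le3/2,\qquad\tr H\le M,\qquad|b|\le M^{2/3}.
\]
In an admissible state, $\nu=O(\eta)$, $B=O(1)$, $1/2\le s\le n$ and $0\le\beta\le3/2$. In particular,
\begin{equation}\label{eq:quad}
2b\cdot\Delta+\beta|\Delta|^2=2y\cdot\Delta-(2-\beta)|\Delta|^2\le4Y^2-|\Delta|^2/4.
\end{equation}

To remove the back-and-forth motion of the shared weights, we use the balance operator and its traces:
\[
Q=zz^*-UU^*,\qquad D=\tr Q=G-\tr H,\qquad S=\sqrt{1+\tr Q^2},\qquad\Lambda=S-D.
\]
Here $S^2=1+G^2-2|B|^2+\tr H^2$, and $Q$ has at most one positive eigenvalue. It follows that
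\begin{equation}\label{eq:S}
Q\preceq SI,\qquad S\ge\max(1,D),\qquad\tr H-\Lambda=G-S\le\sqrt2|B|.
\end{equation}
Whenever $H$ and $B$ are $O(1)$, we also have $S-G=O(1/(1+G))$.

Finally, with $v_0,\dots,v_{n-1}$ the update vectors of the task, define
\[
u=\sum_tv_t,\qquad\Sigma=\sum_tv_tv_t^\top,\qquad A=\theta|u|^2-\tr\Sigma.
\]

\begin{lemma}\label{lem:task}
Suppose a task starts in an admissible state. Then $\delta G$ and $\delta H$ are $O(\eta)$, the sharpness is $G+O(1)$ throughout the task, and
\begin{align}
u&=\eta\gamma s\Delta+O(\eta\nu),\qquad A=\nu^2\big(F_\rho(x)+O(\eta)\big),\label{eq:uA}\\
\delta b&=\rho\eta s(GI+H)\Delta+O(\eta^2(1+G))=\beta\Delta+O(\eta),\label{eq:b}\\
\delta\tr H&\le\eta\gamma^2s\,(4Y^2-|\Delta|^2/4)+O(\eta^2),\label{eq:H}\\
\delta D&=AG+\rho\tr(H\Sigma)+\theta|u|^2+O(\eta\nu^2),\label{eq:D}\\
\tfrac12\delta(S^2)&=A\,z^*Qz+\rho\tr(U^*QU\Sigma)+\theta G|u|^2+O(\eta\nu^2(1+G)).\label{eq:S2}
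\end{align}
Here $z^*Qz=G^2-|B|^2$ and $U^*QU=BB^\top-H^2$.
\end{lemma}

\begin{proof}
One step maps $(z_t,h_t)$ to $(z_t+h_tv_t,\;h_t+z_tv_t^\top)$. With $\Phi_t=h_t^*h_t$ and $\gamma f_t=h_t^*z_t$, this gives
\begin{align*}
G_{t+1}&=G_t+2\gamma f_t\cdot v_t+v_t^\top\Phi_tv_t,\\
\Phi_{t+1}&=\Phi_t+\gamma(f_tv_t^\top+v_tf_t^\top)+G_tv_tv_t^\top,\\
v_{t+1}&=v_t-\eta(G_tI+\Phi_t)v_t-\eta\gamma(f_t\cdot v_t)v_t.
\end{align*}
Initially $\Phi_0=\rho H+\theta I$ and $v_0=\eta\gamma\Delta$. By induction over the $n$ steps, $f_t=O(1)$, both $G_t-G$ and $\Phi_t-\Phi_0$ are $O(\eta)$, and $v_t=r^tv_0+O(\eta\nu)$. This proves \eqref{eq:uA}. It also proves the claim about the sharpness, since the kernel is $\Phi_t+G_tI$.

Next, $(z',h')=(z,h)(I+J_0)\cdots(I+J_{n-1})$, where $J_t=\left(\begin{smallmatrix}0&v_t^\top\\v_t&0\end{smallmatrix}\right)$. Even products of the $J_t$ are block diagonal, and odd products are block off-diagonal. Therefore $z'=az+hp$ and $h'=h+zq^\top+h\Gamma$, where
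\[
p,q=u+O(\nu^3),\quad a=1+\tfrac12(|u|^2-\tr\Sigma)+O(\nu^4),\quad\Gamma=O(\nu^2),\quad\Gamma+\Gamma^\top=uu^\top-\Sigma+O(\nu^4).
\]
The increments of $U$ and $V$ are $\sqrt\rho\,\delta h$ and $\sqrt\theta\,\delta h$. Thus
\begin{equation}\label{eq:frame}
\begin{gathered}
z'=az+\sqrt\rho\,Up+\sqrt\theta\,Vp,\qquad
U'=\sqrt\rho\,zq^\top+U(I+\rho\Gamma)+\sqrt{\rho\theta}\,V\Gamma,\\
V'=V+\sqrt\theta\,(zq^\top+h\Gamma).
\end{gathered}
\end{equation}
Taking inner products and using $\nu G=O(1)$, we obtain
\[
\delta B=\sqrt\rho\,(GI+H)u+O(\nu^2),\qquad
\delta H=\sqrt\rho\,(uB^\top+Bu^\top)+\rho Guu^\top+O(\nu^2).
\]
The first identity gives \eqref{eq:b}. The second gives $\delta H=O(\eta)$ and $\delta\tr H=\eta\gamma^2s(2b\cdot\Delta+\beta|\Delta|^2)+O(\eta^2)$, so \eqref{eq:H} follows from \eqref{eq:quad}.

Substituting \eqref{eq:frame} into $Q'$ gives $Q'=Q+Q_1+Q_2+Q_2^*+Q_3$, with
\begin{equation}\label{eq:Q}
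\begin{aligned}
Q_1&=(A+O(\nu^4))\,zz^*+U(\rho\Sigma+O(\nu^4))U^*+U\,O(\nu^3)\,z^*+z\,O(\nu^3)\,U^*,\\
Q_2&=\sqrt\theta\,V(u+O(\nu^3))z^*+V\,O(\nu^2)\,U^*,\\
Q_3&=V(\theta uu^\top+O(\nu^4))V^*.
\end{aligned}
\end{equation}
Taking the trace gives \eqref{eq:D}. Since the range of $V$ is orthogonal to $z$ and to the range of $U$,
\[
\delta(S^2)=2\tr(QQ_1)+\|Q_1\|_F^2+2\|Q_2\|_F^2+\|Q_3\|_F^2.
\]
The leading terms are those in \eqref{eq:S2}. Using $U^*Qz=GB-HB$, all the others are $O(\nu^3(1+G)+\nu^4(1+G)^2)=O(\eta\nu^2(1+G))$.
\end{proof}

\subsection{Control of the Shared Weights}

From now on, $z_k,G_k,H_k,D_k,\Lambda_k$ denote values after task $k$, while $\nu_k$ and $\Sigma_k$ belong to task $k$. Put $\tau_k=\sum_{j\le k}\nu_j^2$ and $\bar\Lambda_k=\max_{j\le k}\Lambda_j$.

\begin{lemma}\label{lem:shared}
Let $M$ be large and then $\eta$ small. Suppose that tasks $1,\dots,k$ all start in admissible states. Over any $\ell+1$ consecutive tasks among them, $\sum\nu_j^2\ge c\eta^2$. If $\rho>0$, then also:
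\begin{enumerate}
\item[(a)] over any such window, $\sum\Sigma_j\succeq c\eta^2I$;
\item[(b)] $|b_k|\le M^{2/3}$;
\item[(c)] $\tr H_k\le\bar\Lambda_k+C_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\rho=0$ the first claim holds because $\Delta_j=y_j$. For $\rho>0$ it follows from the proof of (a).

(a) By \eqref{eq:b}, $y_{j+1}-y_j=\Delta_{j+1}-(1-\beta)\Delta_j+O(\eta)$, where $|1-\beta|\le1$. For a unit vector $e$, Assumption~\ref{as} gives $c_0\le6\sum_j(e\cdot\Delta_j)^2+O(\eta^2)$, with the sum taken over the window. Now use $\Sigma_j\succeq\eta^2\gamma^2\Delta_j\Delta_j^\top$.

(b) By \eqref{eq:b}, $b'=(1-\beta)b+\beta y+O(\eta)$, so $|b'|\le|b|+2Y$. Suppose that $|b|\ge C_1\sqrt M$, with $C_1$ large. Since $\gamma^2|b|^2\le GM$, we have $G\ge1$. Moreover $\beta\ge\rho\eta G/2$ and $b^\top H(y-b)\le y^\top Hy/4\le MY^2/4$. Equations \eqref{eq:b} and \eqref{eq:quad} then give
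\[
|b'|^2-|b|^2\le\beta\big(4Y^2-|\Delta|^2/4+MY^2/2+O(\eta)\big)<0.
\]
As $b_0=0$, it follows that $|b_k|\le C_1\sqrt M+2Y\le M^{2/3}$.

(c) By \eqref{eq:H}, $\tr H$ can increase only if $|\Delta|<5Y$. In that case $|b|<6Y$, so \eqref{eq:S} gives $\tr H\le\Lambda+6\sqrt2\,\gamma Y/\sqrt\rho$, and the increase is $O(\eta)$. Initially $B=0$, so $\tr H_0\le\Lambda_0$. The claim follows by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

The statements about $x_*$ are in Lemma~\ref{lem:F}. We show by induction that every state is admissible, so the estimates below are first applied only up to and including the first inadmissible state. At that state $H$ and $B$ are still $O(1)$, by Lemma~\ref{lem:task}. The bound on $b$ is Lemma~\ref{lem:shared}(b), which leaves $x$ and $\tr H$. When $\rho=0$ we have $b=0$ and $H=0$, and the estimates on $\Lambda$ are not needed.

\textbf{Case (i), growth.} Let $k_1$ be the first time at which $x\ge3x_*/4$. For tasks up to $k_1$, Lemma~\ref{lem:F} and \eqref{eq:uA} give $A\ge c\nu^2$. By \eqref{eq:D},
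\[
\delta D\ge c\nu^2(1+G)\ge c\nu^2(D+P).
\]
Since $D_0+P\ge1$, we get $D_k+P\ge e^{c\tau_k}$, and hence $S_k\ge ce^{c\tau_k}$ by \eqref{eq:S}. Because $D\le2/\eta$, we have $\tau_k\le C\log(1/\eta)$ during this phase. By Lemma~\ref{lem:shared}, it lasts at most $C\eta^{-2}\log(1/\eta)$ tasks.

We have $\delta S\le\delta(S^2)/(2S)$. Using $A\ge0$ and $Q\preceq SI$ in \eqref{eq:S2}, and subtracting \eqref{eq:D}, we find
\[
\delta\Lambda\le\varepsilon\,(G-S)+O(\eta\nu^2)=\varepsilon\,(\tr H-\Lambda)+O(\eta\nu^2),\qquad\varepsilon=\theta|u|^2/S\le1.
\]
Lemma~\ref{lem:shared}(c) now gives $\delta\bar\Lambda\le C_2\varepsilon+O(\eta\nu^2)$. Furthermore,
\[
\sum_k\varepsilon_k\le C\sum_k\nu_k^2e^{-c\tau_{k-1}}\le C,
\]
and the errors sum to $O(\eta\log(1/\eta))$. Thus $\Lambda$ and $\tr H$ are at most a constant $C_3$, independent of $M$, up to and including time $k_1$.

\textbf{Case (i), equilibrium.} Put $X=\eta D=x+O(\eta)$. By \eqref{eq:uA}, \eqref{eq:D} and Lemma~\ref{lem:F},
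\[
X'-x_*=\big(1-\nu^2xg(x)\big)(X-x_*)+O(\eta\nu^2).
\]
At time $k_1$ we have $x=3x_*/4+O(\eta)$. As long as $x\in[x_*/2,3/2]$, iteration gives
\begin{equation}\label{eq:conv}
|\eta G_k-x_*|\le\tfrac14x_*\,e^{-c(\tau_k-\tau_{k_1})}+O(\eta).
\end{equation}
Since $x_*\le1$, this bound keeps $x$ in that interval.

In this phase $G\ge c/\eta$, so $S=G+O(\eta)$ and $\Lambda=\tr H+O(\eta)$. Equation \eqref{eq:S2} gives $\delta S\le AG+\theta|u|^2+O(\eta\nu^2)$. Subtracting \eqref{eq:D},
\[
\delta\Lambda\le-\rho\tr(H\Sigma)+O(\eta^3).
\]
The matrix $H$ changes by $O(\eta)$ over a window, so Lemma~\ref{lem:shared}(a) yields $\Lambda_{k+\ell+1}\le(1-c\eta^2)\Lambda_k+O(\eta^3)$. Therefore
\begin{equation}\label{eq:Hdecay}
\tr H_k\le C_3\,e^{-c\eta^2(k-k_1)}+O(\eta).
\end{equation}
Choosing $M>C_3+1$ closes the induction.

By \eqref{eq:conv}, \eqref{eq:Hdecay} and Lemma~\ref{lem:shared}, there is $k_2\le C\eta^{-2}\log(1/\eta)$ such that
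\begin{equation}\label{eq:steady}
\eta G_k=x_*+O(\eta),\qquad\tr H_k=O(\eta)\qquad\text{for all }k\ge k_2.
\end{equation}
The sharpness is $G+O(1)$, and the feature kernel between two unseen tasks is $\rho H$. This proves (i).

\textbf{Case (ii).} Here $\rho>0$. We add $G\le M$ to the induction hypothesis; it implies $x\le3/2$ for small $\eta$. Now $-C\nu^2\le A\le-c\nu^2$ and $|B|^2\le CM^{4/3}$. In \eqref{eq:S2}, the term linear in $G$ can be absorbed into the negative quadratic term at a cost of $C\nu^2$. Hence
\[
\delta(S^2)\le-c\nu^2G^2-2\rho\tr(H^2\Sigma)+C_4M^{4/3}\eta^2|\Delta|^2+O(\eta^3).
\]
Define $\mathcal E=S^2+8C_4\gamma^{-2}M^{4/3}\eta\tr H$, so that $\mathcal E=S^2+O(\eta)$. By \eqref{eq:H} and $s\ge1/2$, the added term cancels the term in $|\Delta|^2$:
\[
\delta\mathcal E\le-c\nu^2G^2-2\rho\tr(H^2\Sigma)+CM^{4/3}\eta^2.
\]
Both $G$ and $H$ change by $O(\eta)$ over a window, and $S^2\le1+G^2+\tr H^2$. By Lemma~\ref{lem:shared}, the change of $\mathcal E$ over a window is therefore at most $\eta^2(CM^{4/3}-c\mathcal E)$. It follows that $S\le CM^{2/3}$ at all times.

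As $Q$ has rank at most $P+1$, we have $|D|\le\sqrt{P+1}\,S$. So $\Lambda\le CM^{2/3}$. Lemma~\ref{lem:shared}(c) gives a bound of the same form for $\tr H$, and then for $G=D+\tr H$. For large $M$ these bounds are less than $M$, which closes the induction and proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:memory}}

The last assertion follows from admissibility and Lemma~\ref{lem:shared}.

\textbf{Rotation of the readout.} Fix $i\ge k_2$ and put $w=z_i/|z_i|$. At times $k\ge i$, let $m=w^*Qw$ and $\mu=m/D$. By \eqref{eq:steady}, $|U^*w|^2=O(\eta)$, so $m=\langle w,z\rangle^2+O(\eta)$ and $|\mu|\le2$. The vector $w$ is orthogonal to the initial private weights of every later task. Hence only $Q_1$ in \eqref{eq:Q} contributes to $\delta m$. Using $\langle w,z\rangle^2\le G$, together with \eqref{eq:D} and \eqref{eq:steady}, we get
\[
\delta m=Am+O(\eta\nu^2),\qquad\delta D=AD+\theta|u|^2+O(\eta\nu^2).
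\]
The terms in $A$ cancel in the ratio. Since $\theta s(r_*)^2/x_*=2\kappa$,
\[
\delta\mu=\frac{\delta m-\mu\,\delta D}{D'}=-2\kappa\eta\nu^2\mu+O(\eta^2\nu^2).
\]
This recursion is contracting and starts from $1+O(\eta)$. Thus $\mu_k=e^{-2\kappa\eta(\tau_k-\tau_i)}+O(\eta)$ for all $k\ge i$.

The correlation $c_{i,k}=\eta\langle z_i,z_k\rangle/x_*$ satisfies $c_{i,k}^2=\mu_k+O(\eta)$. It starts at $1+O(\eta)$ and changes by $O(\eta)$ per task, by \eqref{eq:frame}. It can therefore change sign only after $e^{-\kappa\eta(\tau_k-\tau_i)}$ has fallen to $O(\sqrt\eta)$. We conclude that
\begin{equation}\label{eq:corr}
c_{i,k}=e^{-\kappa\eta(\tau_k-\tau_i)}+O(\sqrt\eta)\qquad\text{for all }k\ge i.
\end{equation}

\textbf{Outputs on old tasks.} Let $k_2<j\le k$, and let $V_j$ denote the initial private weights of task $j$. After that task they are frozen at the value $V_j'$ given by \eqref{eq:frame}. With $q,\Gamma,h$ taken from task $j$,
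\[
\gamma(f_{k,j}-b_k)=\sqrt\theta\,(V_j')^*z_k=\sqrt\theta\,V_j^*z_k+\theta q\,\langle z_{j-1},z_k\rangle+\theta\,\Gamma^\top h^*z_k.
\]
The last term is $O(\eta^{3/2})$. By \eqref{eq:uA} and \eqref{eq:steady}, the middle term is $\gamma\theta(1-r_*^n)\,c_{j-1,k}\,\Delta_j+O(\eta)$. For the first term, Bessel's inequality gives $\sum_j|V_j^*z_k|^2\le G_k\le2/\eta$. Hence $|V_j^*z_k|\le\sqrt\eta$ for all but $2\eta^{-2}$ indices $j$. Discarding these indices and those with $j\le k_2$, and applying \eqref{eq:corr}, proves the theorem. \qed

\section{Nonlinear Activations (Proof of Theorem~\ref{thm:nonlinear})}

If $K^x=I$, then $\Psi=\psi_1I$, and the last assertion follows from Lemma~\ref{lem:F}.

Put $\bar\phi=\E\phi(\chi_1)$, $G=\E z^2$, $x=\eta G$ and $T=L\eta^{-2}\log(1/\eta)$. We prove by induction, up to task $T$, that at the start of each task
\begin{equation}\label{eq:boot}
G\ge1,\qquad x\le\tfrac32x_\Psi,\qquad|\bar\phi\,\E z|\le\eta^{1/3},\qquad\E|z|^3\le MG^{3/2}.
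\end{equation}
The constants $c,C$ do not depend on $M$ or $L$. Constants in $O(\cdot)$ and the required smallness of $\eta$ may depend on both.

\textbf{One task.} The initial preactivations $\chi$ of the task are independent of the past. Put $\mathsf D=\operatorname{diag}\phi'(\chi)$, $J=1+|\chi|$, $u_t=\sum_{t'<t}v_{t'}$ and $u=u_n$. Suppose that $|v_{t'}|\le C\eta$ for $t'<t$. Since $\phi'$ is bounded, \eqref{eq:dmft} gives
\begin{equation}\label{eq:move}
|z_t-z|\le C(\eta J+\eta^2|z|),\qquad|h_t-\chi|\le C(\eta|z|+\eta^2J).
\end{equation}
Let $\omega$ be the sum over $\alpha$ of the oscillations of $\phi'$ on the intervals with center $\chi_\alpha$ and radius $C(\eta|z|+\eta^2J)$. The remainder
\[
e_t=\phi(h_t)-\phi(\chi)-z\,\mathsf DK^x\mathsf D\,u_t
\]
satisfies $|e_t|\le C(\eta|z|\omega+\eta^2J+\eta^3|z|)$.

The oscillation of $\phi'$ on $[a-\epsilon,a+\epsilon]$, integrated over $a$, is at most $2\epsilon$ times the total variation of $\phi'$. The density of $\chi_\alpha$ is bounded, and $\mathbb P(J>1/\eta)\le C\eta$. Therefore
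\begin{equation}\label{eq:osc}
\E[\omega\mid z]\le C\eta(1+|z|),\qquad\E[\,|e_t|\mid z]\le C\eta^2(1+z^2).
\end{equation}
With \eqref{eq:boot} and \eqref{eq:move}, this gives $\gamma f_t=\bar\phi\,\E z\,\one+G\Psi u_t+O(\sqrt\eta)$. Consequently
\begin{equation}\label{eq:v}
v_t=\eta\,(I-x\Psi)^t\,(\gamma y-\bar\phi\,\E z\,\one)+O(\eta^{3/2}).
\end{equation}
In particular $|v_t|\le C\eta$ for small $\eta$, so these estimates hold at every step of the task. Equations \eqref{eq:boot}--\eqref{eq:osc} also show that the kernel satisfies
\begin{equation}\label{eq:ker}
\eta K=x\Psi+O(\sqrt\eta)
\end{equation}
throughout the task.

Summing the readout updates, we find
\begin{equation}\label{eq:cond}
\E[z'\mid z]=(1+a)z+\bar\phi\,\one\cdot u+R(z),\qquad|R(z)|\le C\eta^3(1+z^2),
\end{equation}
where, by \eqref{eq:v},
\[
2a=2\sum_{t'<t}v_t^\top\Psi v_{t'}=\eta^2\gamma^2\big(F_\Psi(x)+O(\eta^{1/3})\big).
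\]

\textbf{The mean.} If $\bar\phi\ne0$, then condition (b) holds. Equations \eqref{eq:v} and \eqref{eq:cond} give
\[
\E z'=\big(1-\eta P\bar\phi^2s(1-x\psi_1)\big)\E z+O(\eta^{3/2}).
\]
Since $x\psi_1\le3/2$, we have $1/2\le s(1-x\psi_1)\le n$. Hence $\E z=O(\sqrt\eta)$, which propagates the third bound in \eqref{eq:boot}.

Put $\tilde z=z-\E z$ if $\bar\phi\ne0$, and $\tilde z=z$ otherwise. In both cases $W=\E\tilde z^2$ satisfies $W\le G\le W+O(\eta)$, and
\begin{equation}\label{eq:center}
\big|\E[\tilde z'\mid z]-(1+a)\tilde z\big|\le C\eta^3(z^2+G).
\end{equation}

\textbf{The second moment.} By \eqref{eq:boot}, \eqref{eq:move} and \eqref{eq:center},
\begin{equation}\label{eq:W}
W'=W\big(1+2a+O(\eta^{5/2})\big)+\E(\tilde z'-\tilde z)^2,\qquad0\le\E(\tilde z'-\tilde z)^2\le C\eta^2.
\end{equation}
Write $F_\Psi(x)=(x_\Psi-x)g(x)$, where $g$ is positive on a neighborhood of $[0,x_\Psi]$, and let $X=\eta W$. Until $X$ reaches $x_\Psi/2$, we have $a\ge c\eta^2$ and $W'\ge(1+c\eta^2)W$. Since $W_0=1$, this first phase lasts at most $C\eta^{-2}\log(1/\eta)$ tasks. Afterwards
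\[
X'-x_\Psi=\big(1-\eta^2\gamma^2Xg(X)\big)(X-x_\Psi)+O(\eta^{7/3}).
\]
Thus $X$ stays in $[x_\Psi/3,\,x_\Psi+O(\eta^{1/3})]$, and $X=x_\Psi+O(\eta^{1/3})$ after a further $C\eta^{-2}\log(1/\eta)$ tasks. This propagates the first two bounds in \eqref{eq:boot}. By \eqref{eq:ker}, the theorem will follow once we have propagated the last bound.

\textbf{The third moment.} Let $\Pi_k=\prod_{j\le k}(1+a_j)$. In the first phase $\Pi_k\ge e^{c\eta^2k}$. Since $T\eta^{5/2}\to0$, equation \eqref{eq:W} gives $1/2\le W_k/\Pi_k^2\le C$ there. In the second phase the last term of \eqref{eq:W} is $O(\eta^3)W$, so this ratio changes by a factor $1+o(1)$ in total. Hence
\[
c\le G_k/\Pi_k^2\le C,\qquad\sum_{j\le k}\eta^2/\Pi_j^2\le C+CT\eta^3\le C.
\]
Stop the process $Z_k=\tilde z_k/\Pi_k$ when $|Z_k|$ first exceeds $\eta^{-1/8}$. Before stopping, its conditional drift is at most $C\eta^{9/4}$ per task, by \eqref{eq:center}, and $T\eta^{9/4}\to0$. By \eqref{eq:move}, its martingale increments have $L^p$ norm at most $C_p(\eta/\Pi_k+\eta^{15/8})$. The squares of these norms have a bounded sum.

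Burkholder's inequality states that $\|\sum_jd_j\|_p\le C_p(\sum_j\|d_j\|_p^2)^{1/2}$ for martingale differences $d_j$ and $p\ge2$. As $Z_0$ is standard Gaussian, the stopped process is therefore bounded in every $L^p$. The probability of having stopped by time $k$ is at most $C_p\eta^{p/8}$.

On the other hand, \eqref{eq:move} gives $\|z_k\|_6\le C(1+\eta T)e^{C\eta^2T}$, which is at most a fixed power of $1/\eta$. By Cauchy--Schwarz with $p$ large, the event of having stopped contributes $o(1)$ to $\E|z_k|^3$. Its complement contributes at most $C\Pi_k^3$. Hence $\E|z_k|^3\le CG_k^{3/2}$, with $C$ independent of $M$. Taking $M>C$ closes the induction. \qed

\section{Long Tasks (Proof of Proposition~\ref{prop:mp})}

As $n\to\infty$, we have $F_0(x)\to x^{-2}-(x(2-x))^{-1}$ locally uniformly on $(0,2)$, together with first derivatives. Hence, in the same sense on $(0,2/\psi_1)$,
\[
x^2F_\Psi(x)\longrightarrow\sum_i\hat y_i^2\Big(\frac1{\psi_i}-\frac1{2/x-\psi_i}\Big).
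\]
The limit has a strictly negative derivative. It is positive near $0$ and tends to $-\infty$ at $2/\psi_1$. So it has a unique zero $x_\infty$, which is simple and is characterized by \eqref{eq:balance}. Since $F_\Psi>0$ on $[0,1/\psi_1)$ for every $n\ge2$, the first two claims follow.

In the random model, $\Psi=K^x$. This matrix is obtained from a Gaussian Wishart matrix by a diagonal normalization that tends to $I$ in operator norm. Its empirical spectral distribution therefore converges to the Marchenko--Pastur law $\pi_\alpha$ \cite{mp}, and its extreme eigenvalues converge to $\psi_\pm=(1\pm\sqrt\alpha)^2$ \cite{bai}.

We use two standard formulas for this law. First, $\int\psi^{-1}\,d\pi_\alpha=1/(1-\alpha)$. Second, on $(\psi_+,\infty)$ the Stieltjes transform $m(\zeta)=\int(\zeta-\psi)^{-1}\,d\pi_\alpha$ decreases from $1/(\sqrt\alpha+\alpha)$ to $0$ and satisfies
\[
\zeta=\frac1{m}+\frac1{1-\alpha m}.
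\]

The number $\zeta_P=2/x_\infty$ is the unique solution above $\psi_1$ of
\[
\frac1P\sum_i\frac{\hat y_i^2}{\zeta-\psi_i}=\frac1P\sum_i\frac{\hat y_i^2}{\psi_i}.
\]
Given $\Psi$, the $\hat y_i$ are independent standard Gaussians. By Chebyshev's inequality, the right side tends in probability to $1/(1-\alpha)$. For each fixed $\zeta>\psi_+$, the left side tends to $m(\zeta)$. The left side is decreasing in $\zeta$.

If $\alpha<1/4$, then $1/(1-\alpha)<1/(\sqrt\alpha+\alpha)$, and so
\[
\zeta_P\longrightarrow m^{-1}\Big(\frac1{1-\alpha}\Big)=\frac{2(1-\alpha)^2}{1-2\alpha}>\psi_+.
\]
If $\alpha\ge1/4$, then $m(\zeta)<1/(1-\alpha)$ for every $\zeta>\psi_+$, and so $\zeta_P\to\psi_+$. In both cases the result follows from $x_\infty\psi_1=2\psi_1/\zeta_P$. \qed

\end{document}
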